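# Fictitious Play and Risk Dominance in 2×n Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Fictitious play is known to approach equilibrium in nondegenerate $2\times n$ games. We ask whether it also singles out one equilibrium, as risk dominance does in $2\times2$ games. To this end we let the game be played on a finite bipartite network in which some agents are committed to fixed strategies. Convergence persists on every such graph, for almost all link weights. In a generic game, one explicit and possibly mixed equilibrium resists a small share of committed agents on every network, and is the limit of every fictitious play process on suitable networks where this share is arbitrarily small. It follows that every generic $2\times n$ game has exactly one equilibrium that is robust to incomplete information in the sense of canonical elaborations. A $2\times26$ game shows that the word "canonical" cannot be dropped.

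*Journal of Economic Literature* classification numbers: C72, C73, D83.

**Key words** Fictitious Play, Risk Dominance, Contagion, Robustness to Incomplete Information.

## 1 Introduction

Under *fictitious play* (Brown, 1951), each player responds optimally to the average of her opponent's past choices. These averages approach equilibrium in zero-sum games (Robinson, 1951) and in games with identical interests (Monderer and Shapley, 1996), but they can cycle in a $3\times3$ game (Shapley, 1964). Berger (2003) proved convergence for all nondegenerate $2\times n$ games by projecting the process onto a rectangle. The best responses of player 2 cut the base of this rectangle into intervals. Over each interval the projected path aims at a fixed height, namely the payoff advantage of player 1's first strategy. Liang, Mohammadi and Zhang (2026) recently described the basins of attraction in this planar picture.

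Berger's theorem does not rank the equilibria, of which there may be many. In $2\times2$ coordination games, risk dominance (Harsanyi and Selten, 1988) provides a ranking. The risk dominant equilibrium is the one that can spread through a network from a small group (Morris, 2000), and the one that is robust to incomplete information (Kajii and Morris, 1997). In $3\times3$ games two different equilibria can be contagious, so that none is robust (Oyama and Takahashi, 2011). Selection thus shows the same gap between $2\times2$ and $3\times3$ that Berger closed for convergence. Does his rectangle also contain a risk dominant equilibrium?

For generic games it does. Regard the heights as a step function on the base, and integrate it. The maximizer of the integral determines an equilibrium, which we call the *peak*. We let the game be played on a finite bipartite network, where a share $\varepsilon$ of the interactions involves committed agents, and prove the following.

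* For every graph and almost all link weights, fictitious play approaches equilibrium, in continuous and in discrete time. Here the game need only be nondegenerate. Berger's theorem is the case of a single link.
* Continuous fictitious play started at the peak keeps the distribution of play within $C\varepsilon$ of the peak, where $C$ depends only on the game. On suitable networks with arbitrarily small $\varepsilon$, all uncommitted agents converge to the peak from every initial condition.
* The peak is the only equilibrium that is robust to canonical elaborations, that is, to perturbations of information in which each exceptional type has a dominant strategy.

The peak can be mixed even when the game has a strict equilibrium giving both players their highest payoff.

Ewerhart and Valkanova (2020) obtained convergence on networks under zero-sum or potential assumptions. Known sufficient conditions for robustness include uniqueness of correlated equilibrium and $\mathbf p$-dominance (Kajii and Morris, 1997), as well as potentials (Ui, 2001) and their generalizations (Morris and Ui, 2005). Ui's theorem, like ours, concerns canonical elaborations. The closest selection results assume supermodularity. Oyama and Takahashi (2015) study contagion and uninvadability in supermodular games, and Oyama and Takahashi (2020) characterize robustness in generic binary-action ones. Basteck, Daniëls and Heinemann (2013) show that the global game selection in supermodular $2\times n$ games does not depend on the noise. We assume neither supermodularity nor a potential. We know of no earlier existence theorem for robust equilibria covering almost all games of a given size beyond $2\times2$.

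On a network the planar argument is no longer available. We replace it by a Lyapunov function: the regret of one side, minus our integral evaluated at the beliefs of the other side. Contagion is then obtained on a chain whose equilibrium conditions are Riemann sums of the same integral. Several ingredients are borrowed. Regret serves as a Lyapunov function in Hofbauer (1995) and Harris (1998). The identification of networks with type spaces is due to Morris (1997), and the use of a maximized ex ante quantity to prove robustness to Ui (2001). Averaging against a uniformly distributed belief is familiar from Harsanyi and Selten (1988) and from global games (Morris and Shin, 2003). Geometrically weighted chains appear in Rubinstein (1989) and Oyama and Takahashi (2020).

Section 2 contains the definitions. Sections 3 and 4 treat convergence and selection in continuous time, and Section 5 passes to discrete time. Section 6 deals with incomplete information.

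## 2 Fictitious Play on Networks

### 2.1 Notation

If player 1 chooses $i\in\{1,2\}$ and player 2 chooses $j\in\{1,\dots,n\}$, they receive $a_{ij}$ and $b_{ji}$, respectively. Put
$$a_j=a_{1j}-a_{2j},\qquad \mathbf a=(a_1,\dots,a_n),\qquad M=\max_j|a_j|.$$
A mixed strategy of player 1 is identified with the probability $x$ of strategy 1. Player 2's mixed strategies form the simplex $S_n$, and $BR(x)\subseteq S_n$ is her set of best responses to $x$. Distances are measured in the $\ell^1$ norm.

All games are *nondegenerate* in the sense of Berger (2003): no $a_j$ is zero, and for each $i$ the numbers $b_{1i},\dots,b_{ni}$ are distinct. Player 2 then has a unique best response except at finitely many *indifference points* in $(0,1)$, at most $n-1$ in number. Let $d$ be the smallest length of the intervals into which these points cut $[0,1]$.

### 2.2 The Peak

Set $g(x)=a_j$ if $j$ is the unique best response to $x$, and let
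$$G(x)=\int_0^x g(s)\,ds. \tag{1}$$
We call a nondegenerate game *generic* if $G$ has a unique maximizer $x^*$ on $[0,1]$ and player 2 has at most two pure best responses to $x^*$. Almost every game is generic. Indeed, for almost all payoffs of player 2, no three of her payoff lines meet in a point. Given her payoffs, a tie between two of the values of $G$ at $0$, $1$ and the indifference points is a nontrivial linear equation in $\mathbf a$.

Suppose the game is generic. If $x^*\in\{0,1\}$, let $\mathbf q^*$ be the best response to $x^*$. The sign of the slope of $G$ at $x^*$ makes $(x^*,\mathbf q^*)$ a strict equilibrium. Otherwise $x^*$ is an indifference point, with best responses $j,j'$ such that $a_j>0>a_{j'}$. Then let $\mathbf q^*$ be the mixture of $j$ and $j'$ with $\mathbf a\cdot\mathbf q^*=0$, which again gives an equilibrium.

We call $(x^*,\mathbf q^*)$ the *peak* and write $\mu^*$ for the distribution over pure strategy pairs that it induces. Since $G$ is piecewise linear, there is $\kappa\in(0,M]$ such that
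$$G(x)\le G(x^*)-\kappa|x-x^*|\qquad\text{for all }x\in[0,1]. \tag{2}$$

In a zero-sum game, $G$ is player 1's security level up to a constant, so $x^*$ is her maximin strategy. With identical interests, the peak is the cell with the largest payoff. In a $2\times2$ coordination game, $G(1)-G(0)$ is a positive multiple of the difference between the two products of deviation losses, so the peak is the risk dominant equilibrium. For an example of a different kind, take
$$\begin{pmatrix}4,0&\ 0,2&\ 5,3\\ 0,3&\ 2,2&\ 4,0\end{pmatrix}. \tag{3}$$
Here $\mathbf a=(4,-2,1)$, and $G$ takes the values $0,\frac43,\frac23,1$ at $0,\frac13,\frac23,1$. The peak is $x^*=\frac13$, $\mathbf q^*=(\frac13,\frac23,0)$, although the upper right cell is a strict equilibrium and no cell pays either player more.

### 2.3 Networks

A *network* consists of finite sets $U$ and $V$ of agents, in the roles of players 1 and 2, and of weights $w_{uv}\ge0$ with sum 1 and positive marginals $w_u$, $w_v$. A pair of positive weight is a *link*. Each agent is either *free* or *committed* to a pure strategy. The *commitment level* $\varepsilon$ is the total weight of the links with at least one committed end.

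A *profile* $z$ assigns $p_u\in[0,1]$ to each $u\in U$ and $\mathbf q_v\in S_n$ to each $v\in V$, respecting the commitments. The two coordinates of Berger's rectangle become
$$x_v=\frac1{w_v}\sum_u w_{uv}\,p_u,\qquad y_u=\frac1{w_u}\sum_v w_{uv}\,\mathbf a\cdot\mathbf q_v. \tag{4}$$
A best response of a free agent $u$ maximizes $p\,y_u$ over $p\in[0,1]$. A best response of a free agent $v$ is an element of $BR(x_v)$. Let $\mathcal B(z)$ be the set of profiles in which every free agent uses a best response to $z$. This correspondence has nonempty convex values and a closed graph. The profile $z$ is an *equilibrium* if $z\in\mathcal B(z)$.

The *outcome* $\mu(z)$ is the distribution of play on a link drawn according to $w$:
$$\mu(z)_{1j}=\sum_v w_vx_vq_{vj},\qquad \mu(z)_{2j}=\sum_v w_v(1-x_v)q_{vj}. \tag{5}$$
For a generic game, $z^*$ denotes the profile in which every free agent plays $x^*$ or $\mathbf q^*$, according to her role.

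### 2.4 Discrete and Continuous Fictitious Play

A *discrete fictitious play process* (FP) starts from an arbitrary profile in some round $t_0\ge1$ and satisfies
$$z(t+1)=\frac{t\,z(t)+b(t)}{t+1},\qquad b(t)\in\mathcal B(z(t)).$$
Ties may be broken in any way. A *continuous fictitious play process* (CFP) is, after the usual logarithmic change of time, an absolutely continuous path of profiles on $[0,\infty)$ with
$$\dot z(t)=b(t)-z(t),\qquad b(t)\in\mathcal B(z(t))\quad\text{for almost all }t.$$
A process *approaches equilibrium* if all its limit points are equilibria. We turn an FP into a continuous path by placing $z(t)$ at time $1+\frac12+\dots+\frac1t$ and interpolating linearly.

We use two standard facts about differential inclusions (Aubin and Cellina, 1984; see also Benaïm, Hofbauer and Sorin, 2005). The first is that a CFP starts at every profile. The second follows from the Arzelà–Ascoli theorem and the convergence theorem for convex-valued inclusions with closed graph.

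**(C)** Fix a network. Let $Z_m$ be CFPs or interpolated FPs defined on $[\sigma_m,\infty)$, where $\sigma_m\to\infty$. Then a subsequence of the paths $Z_m(\sigma_m+\cdot)$ converges to a CFP, uniformly on bounded intervals.

## 3 CFP on Networks

We need a network analogue of the condition $a_j\ne0$. For $\delta\in\mathbb R^U$ write $\hat\delta_v=\sum_uw_{uv}\delta_u$. A network is *regular* if there are no vectors $\delta\in\mathbb R^U$, vanishing at the committed agents, and $\gamma\in\mathbb R^V$ such that
$$\hat\delta\ne0,\qquad \gamma_v\in\{a_1,\dots,a_n\}\ \text{ if }\hat\delta_v\ne0,\qquad \sum_vw_{uv}\gamma_v=0\ \text{ if }\delta_u\ne0. \tag{6}$$
A single link is regular.

**Lemma 1** *Given the game, the links and the commitments, almost all positive weights on the links yield a regular network.*

*Proof* Regularity is invariant under scaling, so we ignore the normalization of the weights. Suppose (6) holds. Let $S$ be the support of $\delta$ and $K=\{v:\hat\delta_v=0\}$. There is a link $(u_0,v_0)$ with $u_0\in S$ and $v_0\notin K$. The data $S,K,u_0,v_0,(\gamma_v)_{v\notin K}$ range over a finite set, so we may fix them.

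Fix also the weights of the links ending in $K$. They determine the space of vectors $\delta'$ supported in $S$ with $\hat\delta'=0$ on $K$. If (6) is possible with these data, the space contains a vector with $\delta'_{u_0}\neq0$, and we fix one. Multiplying the last equations in (6) by $\delta'_u$ and summing over $S$ gives
$$\sum_{u\in S}\sum_{v\notin K}\delta'_u\gamma_vw_{uv}=0.$$
This is a linear equation in the remaining weights, and the coefficient of $w_{u_0v_0}$ is nonzero. The claim follows from Fubini's theorem. □

**Theorem 1** *For a nondegenerate $2\times n$ game on a regular network, every CFP approaches equilibrium.*

*Proof* Let $G_v=G$ if $v$ is free, and $G_v(x)=(\mathbf a\cdot\mathbf q_v)\,x$ if $v$ is committed. Define
$$R(z)=\sum_{u\text{ free}}w_u\big(\max\{y_u,0\}-p_uy_u\big),\qquad \Phi(z)=\sum_vw_vG_v(x_v),\qquad L=R-\Phi. \tag{7}$$
These functions are continuous. The regret $R$ is nonnegative, and it vanishes exactly when all free agents in $U$ use best responses.

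**Lemma 2** *On any network, $\dot L=-2R$ almost everywhere along every CFP.*

*Proof* Let $\beta_u$ and $\mathbf b_v$ be the components of $b(t)$. Put $\gamma_v=\mathbf a\cdot\mathbf b_v$ and $\eta_u=\sum_vw_{uv}\gamma_v/w_u$. Then $\dot p_u=\beta_u-p_u$ and $\dot y_u=\eta_u-y_u$.

An absolutely continuous function has derivative zero almost everywhere on each of its level sets. We apply this where $y_u=0$ and where $x_v$ is an indifference point. For free $u$ and all $v$ we obtain, almost everywhere,
$$\frac d{dt}\max\{y_u,0\}=\beta_u\dot y_u,\qquad \frac d{dt}G_v(x_v)=\gamma_v\dot x_v.$$
Since $\dot p_u=0$ for committed $u$, it follows that
$$\dot\Phi=\sum_{u,v}w_{uv}\gamma_v\dot p_u=\sum_uw_u\dot p_u\eta_u$$
and
$$\dot R=\sum_uw_u\dot p_u(\dot y_u-y_u)=\sum_uw_u\dot p_u(\eta_u-2y_u).$$
Subtract, and note that $\sum_uw_u\dot p_uy_u=R$. □

**Lemma 3** *If $L$ is constant along a CFP on a regular network, then $R=0$ along it, and $\mathbf q_v(t)$ is within $2e^{-t}$ of $BR(x_v(t))$ for every free $v$.*

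*Proof* The first claim follows from Lemma 2. For almost every $t$, the vectors $\delta=\dot p(t)$ and $\gamma=\gamma(t)$ have the following two properties.

If $\delta_u\ne0$, then $p_u$ and $\beta_u$ are distinct best responses. Hence $y_u=0$, so $\dot y_u=0$ and $\eta_u=0$.

If $\hat\delta_v=w_v\dot x_v\ne0$, then $x_v$ is not an indifference point. Hence $\mathbf b_v$ is pure, whether $v$ is free or committed, and $\gamma_v\in\{a_1,\dots,a_n\}$.

Regularity now forces $\hat\delta=0$, so every $x_v$ is constant. For free $v$, the strategy $\mathbf q_v(t)$ is therefore a convex combination of $\mathbf q_v(0)$, with weight $e^{-t}$, and an element of $BR(x_v)$. □

Now take any CFP. By Lemma 2, $L$ converges along it. Let $\bar z=\lim z(t_m)$ with $t_m\to\infty$, and fix $T>0$. By (C), a subsequence of the paths $z(t_m-T+\cdot)$ converges to a CFP that has constant $L$ and passes through $\bar z$ at time $T$. By Lemma 3, $R(\bar z)=0$, and at $\bar z$ every free agent in $V$ is within $2e^{-T}$ of a best response. Since $T$ is arbitrary, $\bar z$ is an equilibrium. This proves Theorem 1. □

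Regularity cannot be omitted. In game (3), link a free agent $u$ to free agents $v_1$ and $v_2$ with weights $\frac29$ and $\frac49$. Link $v_1$ with weight $\frac19$ to an agent committed to strategy 2, and $v_2$ with weight $\frac29$ to an agent committed to strategy 1. The best responses of $(v_1,v_2)$ are $(1,2)$ for $0<p_u<\frac12$ and $(2,3)$ for $\frac12<p_u<1$. Both pairs leave $u$ indifferent. If $y_u(0)=0$, she can move periodically between $\frac14$ and $\frac34$, and her neighbors never catch up. This is the mechanism of Monderer and Sela (1996).

## 4 Selection of the Peak

The following theorem is our main result.

**Theorem 2** *For every generic $2\times n$ game there is a constant $C$ with the following properties.*

*(a) On every network with commitment level $\varepsilon$, every CFP starting at $z^*$ satisfies $\|\mu(z(t))-\mu^*\|\le C\varepsilon$ for all $t\ge0$.*

*(b) For every $N\ge1$ there is a regular network with $N$ free agents in each role, at most two committed agents, and commitment level at most $C/N$, whose only equilibrium is $z^*$. On this network $\mu(z^*)=\mu^*$, and every CFP converges to $z^*$.*

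Each property characterizes the peak, since (b) rules out (a) for any other equilibrium of the game, and (a) rules out (b).

*Proof* Part (a) follows from Lemma 2 and the next lemma.

**Lemma 4** *If a CFP or an FP starts at $z^*$ and satisfies $L\le L(z^*)+\varepsilon$ throughout, then its outcome stays within $C\varepsilon$ of $\mu^*$, where $C$ depends only on the game.*

*Proof* All constants implied by $O(\cdot)$ depend only on the game. Put
$$\Delta(z)=\sum_vw_v|x_v-x^*|,\qquad \bar{\mathbf q}=\sum_vw_v\mathbf q_v.$$
By (5), $\|\mu(z)-\mu^*\|\le2\Delta(z)+\|\bar{\mathbf q}-\mathbf q^*\|$. We bound both terms.

At $z^*$ we have $\Delta\le\varepsilon$ and $\sum_uw_u|y_u-\mathbf a\cdot\mathbf q^*|\le2M\varepsilon$. The function $y\mapsto\max\{y,0\}-x^*y$ is 1-Lipschitz and vanishes at $\mathbf a\cdot\mathbf q^*$. Hence $R(z^*)=O(\varepsilon)$ and $L(z^*)=-G(x^*)+O(\varepsilon)$. For an arbitrary profile, (2) gives $\Phi\le G(x^*)-\kappa\Delta+O(\varepsilon)$. Along the process, therefore,
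$$R+\kappa\Delta=O(\varepsilon). \tag{8}$$

Let $J$ be the support of $\mathbf q^*$, and let $\theta(z)$ be the mass of $\bar{\mathbf q}$ outside $J$. If $|x-x^*|<d$, every best response to $x$ is supported in $J$. Thus $\theta(b)\le\varepsilon+\Delta(z)/d$ for all $b\in\mathcal B(z)$. Also $\theta(z^*)\le\varepsilon$. The current profile is an average of $z^*$ and earlier best responses, so (8) gives $\theta=O(\varepsilon)$ throughout. If the peak is pure, we are done.

If the peak is mixed, let $m=\min\{x^*,1-x^*\}$, so that $m|y|\le\max\{y,0\}-x^*y$ for all $y$. By (4),
$$\sum_uw_u(p_u-x^*)y_u=\sum_vw_v(x_v-x^*)\,\mathbf a\cdot\mathbf q_v\le M\Delta.$$
Consequently,
$$m\sum_{u\text{ free}}w_u|y_u|\le R+\sum_{u\text{ free}}w_u(p_u-x^*)y_u\le R+M\Delta+M\varepsilon=O(\varepsilon).$$
It follows that $\mathbf a\cdot\bar{\mathbf q}=\sum_uw_uy_u=O(\varepsilon)$. The map $\mathbf q\mapsto(\mathbf a\cdot\mathbf q,(q_j)_{j\notin J})$ vanishes at $\mathbf q^*$. It is injective on the affine hull of $S_n$, because the two numbers $a_j$ with $j\in J$ differ. Hence $\|\bar{\mathbf q}-\mathbf q^*\|=O(\varepsilon)$. □

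For part (b), choose $h$ with
$$0<h<\frac{\kappa d}{2nM} \tag{9}$$
such that $\rho=1-h$ is not a root of any polynomial all of whose coefficients lie in $\{a_1,\dots,a_n\}$. This excludes only countably many values.

Take free agents $u_1,\dots,u_N$ and $v_1,\dots,v_N$. For $r\le s$, link $u_r$ to $v_s$ with weight $h\rho^{s-r}/N$. Add two agents to $U$, committed to strategies 1 and 2, and link them to $v_s$ with weights $x^*\rho^s/N$ and $(1-x^*)\rho^s/N$, respectively. An agent of weight zero is omitted. Each $v_s$ has weight $1/N$, and the commitment level is at most $1/(hN)$. We enlarge $C$ so that $C\ge1/h$.

Index all variables by position in this chain. Then
$$x_s=\rho x_{s-1}+hp_s,\qquad x_0=x^*. \tag{10}$$
For $\gamma\in\mathbb R^N$ put $Y_r=\sum_{i=r}^Nh\rho^{i-r}\gamma_i$, with $Y_{N+1}=0$. For $r\le s$ we have
$$Y_r-\rho^{s-r+1}Y_{s+1}=\sum_{i=r}^sh\rho^{i-r}\gamma_i. \tag{11}$$

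We first check regularity. Suppose (6) holds, and note that $\hat\delta_s=\rho\hat\delta_{s-1}+h\delta_s/N$ with $\hat\delta_0=0$. Let $r,\dots,s$ be a maximal run of indices at which $\hat\delta$ is nonzero. Then $\delta_r\ne0$, and either $s=N$ or $\delta_{s+1}\ne0$. Hence $Y_r=Y_{s+1}=0$. Since $\gamma_r,\dots,\gamma_s\in\{a_1,\dots,a_n\}$, equation (11) contradicts the choice of $\rho$.

At $z^*$ all beliefs $x_s$ equal $x^*$, so $z^*$ is an equilibrium with outcome $\mu^*$. It remains to exclude other equilibria.

**Lemma 5** *The chain has no equilibrium other than $z^*$.*

*Proof* Take an equilibrium and set $\gamma_i=\mathbf a\cdot\mathbf q_i$. Then $Y_r$ is a positive multiple of $y_r$. Suppose that $r$ is the first index with $p_r\ne x^*$. Interchanging player 1's strategies replaces $x$ by $1-x$ and $G$ by $G(1-\cdot)-G(1)$, and it preserves the construction. We may therefore assume $p_r<x^*$. Then $Y_r\le0$, and (10) gives
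$$0<\rho x^*\le x_r<x^*.$$

Let $s\ge r$ be the first index with $Y_{s+1}\ge0$. For $r<i\le s$ we have $Y_i<0$ and hence $p_i=0$. Thus $x_i=\rho^{i-r}x_r$ for $r\le i\le s$. Moreover, $h\gamma_s=Y_s-\rho Y_{s+1}\le0$. But $x_s<x^*$, and $g$ is positive on $(x^*-d,x^*)$. Therefore
$$x_s\le x^*-d. \tag{12}$$

Multiplying (11) by $x_r$ gives
$$0\ge\sum_{i=r}^s(x_i-\rho x_i)\,\gamma_i.$$
The intervals $(\rho x_i,x_i]$ partition $(\rho x_s,x_r]$. If such an interval contains no indifference point, the corresponding term equals the integral of $g$ over it. At most $n-1$ intervals remain, and for each of them the error is at most $2Mh$. Using $G(x_r)\ge G(x^*)-Mh$ together with (2) and (12), we obtain
$$0\ge G(x_r)-G(\rho x_s)-2(n-1)Mh\ge\kappa d-(2n-1)Mh.$$
This contradicts (9).

Hence $p_s=x_s=x^*$ for all $s$. If the peak is pure, $\mathbf q_s=\mathbf q^*$ follows at once. If it is mixed, every $u_s$ is indifferent, so all $Y_s$ and hence all $\gamma_s$ vanish. The only $\mathbf q\in BR(x^*)$ with $\mathbf a\cdot\mathbf q=0$ is $\mathbf q^*$. □

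By Theorem 1, every CFP on the chain converges to $z^*$. This proves Theorem 2. □

## 5 FP on Networks

The passage to discrete time adapts the Lyapunov argument of Benaïm, Hofbauer and Sorin (2005). We give the details because $L$ need not decrease strictly away from equilibrium.

**Corollary 1** *For a nondegenerate $2\times n$ game on a regular network, every FP approaches equilibrium. If the game is generic, the following also hold.*

*(a) For every regular network with commitment level $\varepsilon>0$, every FP that starts at $z^*$ in a sufficiently late round, depending on the network, keeps its outcome within $C\varepsilon$ of $\mu^*$.*

*(b) On the networks of Theorem 2(b), every FP converges to $z^*$.*

*Proof* We first show that $L$ takes finitely many values at equilibria. Classify equilibria by the signs of the $y_u$ and by the positions of the $x_v$ relative to the indifference points. There are finitely many classes. For $z,z'$ in the same class, $G_v(x'_v)-G_v(x_v)=(\mathbf a\cdot\mathbf q_v)(x'_v-x_v)$ for all $v$. Therefore
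$$\Phi(z')-\Phi(z)=\sum_uw_uy_u(p'_u-p_u)=0,$$
since $y_u\ne0$ implies $p'_u=p_u$. As $R$ vanishes at equilibria, $L$ is constant on each class.

Next let $c<c'$. We claim that after some time $T$, no interpolated FP passes from $\{L\le c\}$ to $\{L\ge c'\}$. Increasing $c$ slightly, we may assume that $c$ is not the value of $L$ at an equilibrium. If the claim fails, there are interpolated FPs $Z_m$ and times $\sigma'_m>\sigma_m\to\infty$ such that $L(Z_m)$ equals $c$ at $\sigma_m$, equals $c'$ at $\sigma'_m$, and is at least $c$ in between.

By (C), we may assume that $Z_m(\sigma_m+\cdot)$ converges to a CFP. If $\sigma'_m-\sigma_m$ has a bounded subsequence, $L$ rises from $c$ to $c'$ along this CFP, contrary to Lemma 2. Otherwise $L\ge c$ along it, so $L=c$ throughout. By Theorem 1, its limit points are then equilibria with $L=c$, again a contradiction.

The claim implies that $L$ converges along every interpolated FP. The last paragraph of the proof of Theorem 1 uses only this fact and (C), so every FP approaches equilibrium. This also gives (b). For (a), apply the claim with $c=L(z^*)$ and $c'=c+\varepsilon$, and use Lemma 4. □

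## 6 Robustness in 2×n Games

We recall the definitions of Kajii and Morris (1997, 2020). An *elaboration* of the game is a Bayesian game with the same pure strategies, countable type sets, a common prior, and bounded payoffs that may depend on both types. A type is *normal* if it knows that its payoffs are those of the original game. In an *$\varepsilon$-elaboration*, both types are normal with probability at least $1-\varepsilon$. An elaboration is *canonical* if every type that is not normal has a strictly dominant strategy.

A distribution $\mu$ over pure strategy pairs is *robust to canonical elaborations* if for every $\delta>0$ there is $\varepsilon>0$ such that every canonical $\varepsilon$-elaboration has a Bayesian Nash equilibrium with outcome within $\delta$ of $\mu$. Robustness to *all* elaborations is defined in the same way.

**Theorem 3** *In a generic $2\times n$ game, every canonical $\varepsilon$-elaboration has a Bayesian Nash equilibrium with outcome within $C\varepsilon$ of $\mu^*$. The distribution $\mu^*$ is the only one that is robust to canonical elaborations.*

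*Proof* Regard types as agents, the prior as the weights, and normal types as free agents. A finite canonical $\varepsilon$-elaboration is then a network with commitment level at most $\varepsilon$ and the same equilibria. Every network arises in this way. If the network is regular, any limit point of a CFP starting at $z^*$ is an equilibrium of the required kind, by Theorems 1 and 2(a).

For a general canonical $\varepsilon$-elaboration with prior $w$, exhaust the links by increasing finite sets. By Lemma 1 these sets carry regular networks $w^m$ with $\|w^m-w\|\to0$. Their commitment levels satisfy $\limsup\varepsilon_m\le\varepsilon$. Choose equilibria $z^m$ with outcomes within $C\varepsilon_m$ of $\mu^*$. Along a diagonal subsequence, the strategy of every type converges. By dominated convergence, so do the quantities (4) and (5). Since best responses have closed graphs, the limit is a Bayesian Nash equilibrium, and its outcome is within $C\varepsilon$ of $\mu^*$.

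Finally, Theorem 2(b) provides canonical $\varepsilon$-elaborations, for arbitrarily small $\varepsilon$, whose only equilibrium outcome is $\mu^*$. No other distribution can therefore be robust. □

In particular, $\mu^*$ is the only candidate for robustness to all elaborations. Takahashi (2020) separated the two notions for sets of outcomes. Hoshino and Ui (2026) separated them for a single equilibrium of a three-player potential game, using exceptional types that react to the behavior of normal ones. We also use reacting types, in a different construction, to show that Theorem 3 does not extend to all elaborations.

**Proposition 1** *There is a generic $2\times26$ game in which the peak is a strict equilibrium and no distribution is robust to all elaborations.*

*Proof* Let $\xi_i=(4i-1)/100$ for $1\le i\le25$. Let strategy $j$ of player 2 earn $\sum_{i<j}(x-\xi_i)$ against $x$, so that the $\xi_i$ are the indifference points. Put $a_j=-3$ for odd $j$ and $a_j=2$ for even $j$. Then $G(0.07)=-0.01$, and all later local maxima are lower. The game is thus generic, with $x^*=0$. It has two further properties.

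(i) If $s\in[0,0.9]$ is not an indifference point, then neither is $s+0.04$, and $g$ has opposite signs at these two points.

(ii) For each $p\in[0,1]$, at most one of $0.9p$, $0.8p$, $0.6p$ is an indifference point. Indeed, none of $\frac98,\frac32,\frac43$ is a ratio of odd integers.

*The types.* We specify the prior up to normalization. The nodes of a ternary tree of depth $D$ are types of player 1. Label the three edges below each inner node with $\alpha=0.9,\,0.8,\,0.6$. To an edge from a node $u$ of depth $\ell$ to its child $c$ we assign a type $v$ of player 2, of weight $4^{-\ell}/\alpha$. This weight is divided in the proportions $\alpha$, $0.04$ and $0.96-\alpha$ among links to $u$, to $c$, and to one additional type $u_0$. All these links together weigh at most $5\sum_{\ell\ge0}(3/4)^\ell=20$. Link $u_0$ with weight 20 to a further type $v_0$. All types so far, except the leaves, are normal.

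*Orders.* Given a profile, we define *orders* for some nodes recursively. The root is ordered to play strategy 1. Suppose that $u$ has an order, that the edge to its child $c$ has label $\alpha$, and that $\alpha p_u$ is not an indifference point. By (i), exactly one $p\in\{0,1\}$ gives $g(\alpha p_u+0.04p)$ the sign that favors the order of $u$, which is positive for strategy 1 and negative for strategy 2. We order $c$ to choose $p_c=p$. In all other cases $c$ has no order.

*The leaves.* When a leaf has an order, it is determined by the signs of the numbers $\alpha p_u-\xi_i$ along the path from the root, and these numbers are all nonzero. We add exceptional types that compute this order.

The payoffs of an exceptional type can be chosen separately on each of its links. We can therefore make all but its first two strategies strictly dominated. We can also make the advantage of strategy 1 over strategy 2 any prescribed affine function of the probabilities with which its neighbors play strategy 1. For each leaf add the following types.

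1. For each number $\alpha p_u-\xi_i$ along the path, add a type of player 2, linked to $u$, with this number as its advantage.
2. For each sign pattern that orders the leaf to play strategy 1, add a type of player 1, linked to the types of step 1. Its advantage is $\frac12$ minus the expected number of them whose choice disagrees with the pattern.
3. Add a type of player 2, linked to the leaf and to the types of step 2. Its advantage is the expected number of the latter that play strategy 1, minus $\frac12$.

The advantage of the leaf itself is the probability that this last type plays strategy 1, minus $\frac12$. In every equilibrium, each leaf that has an order then obeys it.

Give all the new links together a weight below $4^{-D}/15$. The total weight now lies between 20 and 41. The links involving exceptional types weigh $O((3/4)^D)$, so we have $\varepsilon$-elaborations with $\varepsilon\to0$ as $D\to\infty$.

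*The equilibria.* Take any equilibrium. If $p_{u_0}\ge0.03$, player 1 uses strategy 1 with probability at least $0.03\cdot20/41>0.01$. Otherwise $v_0$ plays her first strategy. The weighted advantage of $u_0$ is then at most $-3\cdot20+2\cdot20<0$, so $p_{u_0}=0$. The type on the edge from $u$ to $c$ thus has the belief $\alpha p_u+0.04p_c$.

We show by induction from the leaves that every order is obeyed. Let an inner node $u$ of depth $\ell$ have an order. By (ii), at least two of its children have orders, and they obey them. The three links from $u$ to the edges below it have weight $4^{-\ell}$ each. Together they favor the order of $u$ by at least
$$4^{-\ell}\min\{2+2-3,\ 3+3-2\}=4^{-\ell}.$$
The link from $u$ to the edge above it, if there is one, weighs at most $\frac4{15}4^{-\ell}$. The new links at $u$ weigh less than $\frac1{15}4^{-\ell}$. Since $M=3$, these links contribute less than $4^{-\ell}$ in absolute value, and $u$ obeys.

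In particular, the root plays strategy 1, and the root has probability at least $3/41$. In every equilibrium, player 1 therefore uses strategy 1 with probability above $0.01$, whereas $x^*=0$. So $\mu^*$ is not robust to all elaborations, and by Theorem 3 no other distribution is. □
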